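# Self-organized criticality beyond directed percolation in a slowly driven balanced network

Claude

*Autonomous unpublished manuscript*

## Abstract

Homeostatic inhibition has been proposed as a route to a state that is balanced, critical and asynchronous irregular at once, with the avalanches of directed percolation. We solve this problem for the fully connected excitatory/inhibitory network of Girardi-Schappo et al. (2019), with zero leakage, fixed thresholds and their potentiating rule for inhibitory synapses. The baseline inhibition may take any positive value below the critical one. We assume that the recovery time $\tau$ and the external field $h$ satisfy $\tau\gg\log N$ and $1/N\ll h\tau\ll1$, where $N$ is the number of neurons. We prove that every stationary state then converges to the critical balanced point, and that spike trains become independent Poisson processes. If also $\tau\gg N$, the avalanche histogram converges to a law with power-law tails in both size and duration. This law need not be that of directed percolation, because the plasticity that tunes the mean inhibition also gives the weights a heavy tail. The duration exponent is always $2$. The size exponent is $3/2$ above an explicit value of the baseline, and below that value it varies continuously over the whole interval $(1,3/2)$.

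## Introduction

Cortical activity shows neuronal avalanches with power-law sizes and durations [1]. It also shows the asynchronous irregular (AI) firing associated with balanced excitation and inhibition [2]. Girardi-Schappo, Brochini, Costa, Carvalho and Kinouchi [3,4] proposed a common origin for the two. They identified the balanced point of an excitatory/inhibitory (E/I) network with a critical point of the mean-field directed percolation (DP) class, whose size and duration exponents are $3/2$ and $2$. They then added local homeostatic rules to bring the network to that point. Experiments also suggest a role for inhibition in restoring criticality [5].

This proposal leaves two questions open. The first is whether a local rule reaches the critical point itself. Mean-field calculations for dynamical synapses say that it does [6]. Other work finds that networks without a conservation law only hover around it, in a quasi-critical state with very large events [7,8].

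The second question is whether the self-organized network has the exponents of the static one. The usual calculation replaces the weights by their mean, and Ref. [4] explicitly assumes that their variance is finite. In a plastic network, however, the weight distribution is produced by the dynamics and cannot be chosen.

Here we answer both questions for the potentiating rule of Ref. [3], with zero leakage, fixed thresholds and a slow drive. No moment closure is used, and the refractory period is kept. As $N\to\infty$, the stationary network becomes exactly critical and fires in an AI fashion. Its inhibitory weights acquire a tail $x^{-\alpha}$, where $\alpha>1$ is an explicit function of the parameters. When recovery is slow enough to separate the avalanches and $\alpha<2$, the size, duration and size–duration exponents are
$$
\tau_s=2-\frac1\alpha,\qquad \tau_t=2,\qquad a=\frac{\alpha}{\alpha-1}.
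$$
The DP values hold for $\alpha>2$. Homeostasis therefore selects the universality class as well as the critical point.

Several ingredients have precedents. Slow driving is the standard setting of self-organized criticality [9], and weak input is known to move homeostatic networks towards criticality [10]. The closest rigorous result known to us is the mean-field forest fire of Ráth and Tóth [11]. It has the same kind of window for the drive, and their theorem concerns bounded time intervals. Multiplicative Kesten processes have been used to model synaptic sizes [12], and their tail index approaches $1$ when the additive term is small compared with the mean [13]. Fat-tailed inhibitory weights were seen in simulations of a related rule on heterogeneous networks [14]. To our knowledge, it has not been shown before that the weight tail generated by homeostasis sets the avalanche exponents.

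## The model

The network has $pN$ excitatory and $qN$ inhibitory stochastic neurons [3,15], with fixed $p,q>0$ and $p+q=1$. We write $X_i[t]=1$ if neuron $i$ fires at step $t$, and $X_i[t]=0$ otherwise. At zero leakage parameter ($\mu=0$ in Ref. [3]) the potentials obey
$$
V_i[t+1]=\Big(I+\frac{H_t}{N}\Big)(1-X_i[t]),\qquad
H_t=J\sum_{i\ \mathrm{exc}}X_i[t]-\sum_{j\ \mathrm{inh}}W_j[t]X_j[t].
$$
Neurons fire independently with probability $\min\{1,\Gamma(V-\theta)_+\}$, where $\theta>0$. We measure potentials in units of $1/\Gamma$, so that $\Gamma=1$, and put $h=I-\theta>0$. Given the past $\mathcal F_t$, neuron $i$ thus fires at step $t$ with probability $\phi_t(1-X_i[t-1])$, where
$$
\phi_{t+1}=\min\{1,(h+H_t/N)_+\}. \tag{1}
$$

The inhibitory synapses follow the rule of Ref. [3]:
$$
W_j[t+1]=W_j[t]+\frac{A-W_j[t]}{\tau}+u\,W_j[t]X_j[t]. \tag{2}
$$
A weight is potentiated when its presynaptic neuron fires, and it relaxes to the baseline $A$. The rule involves only the presynaptic neuron, so we give all synapses leaving $j$ the same weight. We take $W_j\ge A$, a condition that (2) preserves.

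The static network has its critical balanced point at the inhibitory weight
$$
W^*=g_cJ=\frac{pJ-1}{q}.
$$
Throughout the paper $J$, $u$ and $A$ are fixed and satisfy
$$
pJ>1,\qquad u>0,\qquad 0<A<W^*. \tag{3}
$$
The integer $\tau=\tau_N$ and the field $h=h_N$ satisfy
$$
\frac{\tau}{\log N}\to\infty,\qquad h\tau\to0,\qquad Nh\tau\to\infty. \tag{4}
$$
The last two conditions say that, within one recovery time, the field alone rarely triggers a given neuron but triggers many neurons in the network.

We call the network *settled* in either of two cases:

- it is in any stationary state (these exist for large $N$, by Lemma 6);
- it was started at a time $-t_N$, with $t_N/\tau\to\infty$, from any state whose weights are bounded independently of $N$.

An *avalanche* is a maximal run of consecutive steps that each contain a spike. Its size is its number of spikes, and its duration is its number of steps.

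## Results

We begin by describing the limiting weights and avalanches. We then state the convergence theorem, and finally the exponents. All proofs are in the Methods.

### The limiting weights and avalanches

Put
$$
\nu=\frac1u\Big(1-\frac{A}{W^*}\Big).
$$
Let $\Pi$ be a Poisson process of rate $\nu$, and let $\pi$ be the law of
$$
w=A\int_0^\infty e^{-s}(1+u)^{\Pi(s)}\,ds. \tag{5}
$$
This is the stationary weight of a neuron that fires as a Poisson process, $\nu$ times per recovery time. Its mean is $A/(1-u\nu)=W^*$. Let $\alpha$ be the positive root of
$$
\nu\big((1+u)^\alpha-1\big)=\alpha. \tag{6}
$$
By convexity the root is unique, and $u\nu<1$ gives $\alpha>1$. As $A$ increases from $0$ to $W^*$, the root increases continuously from $1$ to $\infty$.

The *limiting avalanche* starts from one spike. With probability $p$ that spike is excitatory and we set $\lambda_1=J$. Otherwise $\lambda_1=0$. Generation $k\ge1$ contains independent Poisson numbers $E_k$ and $I_k$ of excitatory and inhibitory spikes, with means $p\lambda_k$ and $q\lambda_k$. Then
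$$
\lambda_{k+1}=\big(JE_k-w_{k,1}-\dots-w_{k,I_k}\big)_+, \tag{7}
$$
where the $w_{k,l}$ are independent with law $\pi$. The size and duration are
$$
S=1+\sum_{k\ge1}(E_k+I_k),\qquad T=\min\{k\ge1:E_k+I_k=0\}.
$$
This is not a branching process, since one inhibitory spike can cancel the offspring of many excitatory ones.

### Self-organization to the critical balanced point

Let $\pi_t$ be the empirical distribution of the inhibitory weights at step $t$, and let $d$ be the Wasserstein-1 distance. Brackets $\langle\cdot\rangle$ denote the average over inhibitory neurons.

**Theorem 1.** *Assume (3) and (4), let the network be settled, and fix an integer $L\ge1$. The following hold as $N\to\infty$.*

*(a) Critical balance. We have $\max_{0\le t\le L\tau}d(\pi_t,\pi)\to0$ in probability. In particular, $\langle W[t]\rangle/J\to g_c$ uniformly on this interval.*

*(b) Asynchronous irregular firing. The number of spikes in $[0,x\tau)$, divided by $N$, converges in probability to $\nu x$, uniformly in $x\in[0,L]$. With time in units of $\tau$, the spike trains of any fixed number of distinct neurons converge in law to independent Poisson processes of rate $\nu$.*

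*(c) Avalanches. Suppose also that $\tau/N\to\infty$. The number of avalanches that begin in $[0,L\tau)$ is then $(1+o_P(1))LNh\tau$, and the largest has size $o_P(N)$. For every $s$ and $r$, the fraction of them with size $s$ and duration $r$ converges in probability to $\mathbb P(S=s,T=r)$.*

The theorem covers stationary states, so time may be sent to infinity before $N$. No equation has to hold among $J$, $u$ and $A$.

### Avalanche exponents in the self-organized state

We write $f\asymp g$ if $f/g$ stays between two positive constants for large arguments. As in Ref. [3], exponents are read from complementary cumulative distributions: $\mathbb P(S>s)\asymp s^{1-\tau_s}$ and $\mathbb P(T>t)\asymp t^{1-\tau_t}$.

**Theorem 2.** *Assume (3), and put $A_c=uW^*/(2+u)$. Then $\mathbb P(w>x)\sim Cx^{-\alpha}$ for some $C>0$. The limiting avalanche is almost surely finite, and*
$$
\mathbb P(T>t)\asymp\frac1t,\qquad
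\mathbb P(S>s)\asymp
\begin{cases}
s^{-(1-1/\alpha)}, & A<A_c\quad(1<\alpha<2),\\[2pt]
(s/\log s)^{-1/2}, & A=A_c\quad(\alpha=2),\\[2pt]
s^{-1/2}, & A>A_c\quad(\alpha>2).
\end{cases}
$$
*For $A\ne A_c$, put $\gamma=\min(\alpha,2)$ and $a=\gamma/(\gamma-1)$. Conditionally on $T>t$, the variable $\log(S/t^a)$ is tight as $t\to\infty$. Thus the scaling relation $a=(\tau_t-1)/(\tau_s-1)$ holds.*

For each $u>0$, every $\tau_s\in(1,3/2]$ occurs for some baseline. As an example, take $p=0.8$, $J=10$ and $u=0.1$, as in Ref. [3]. Then $W^*=35$ and $A_c=5/3$. The baseline $A\approx0.84$ gives $\alpha=3/2$ and $(\tau_s,\tau_t,a)=(4/3,2,3)$.

### The window for the drive is sharp

For $\tau\gg N$, both conditions on $h$ in (4) are necessary for the conclusions of Theorem 1.

If $Nh\tau$ is bounded along a subsequence, so is the expected number of avalanches in $[0,L\tau)$. Their histogram then cannot converge to a law with infinite support.

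If (b) and (c) hold, then $O_P(N)$ spikes are shared among about $LNh\tau$ avalanches. Their average size diverges, because $\mathbb ES=\infty$. This forces $h\tau\to0$.

## Discussion

Under conditions (3) and (4), one local rule is enough to produce critical balance and AI firing. For $\tau\gg N$ it also produces scale-free avalanches. These properties are compatible because each avalanche involves a vanishing fraction of the network, so two given neurons almost never take part in the same one. AI firing is in fact the source of the new exponents. Poisson spiking turns (2) into a random multiplicative process, and the rare strong inhibitory neurons that it creates are the ones that end large avalanches.

Other departures from DP have different origins. Piuvezam et al. [16] reported the exponents $(5/4,2,4)$ at a codimension-three point of a stochastic Wilson–Cowan model. Sornette, Lippiello and Petrillo [17] obtained size exponents below $3/2$ by chaining several subsystems, each set at criticality. Heavy-tailed *excitatory* branching with index $\alpha\in(1,2)$ gives $\tau_s=1+1/\alpha$, which lies above $3/2$ [18]. Ref. [19] obtains avalanches from a prescribed heavy-tailed weight distribution. In the present model both the critical point and the heavy tail arise from the dynamics, even when all inhibitory weights are initially equal.

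Our assumptions differ from the simulations of Refs. [3,4] in two respects. First, we use potentiation, as written in Ref. [3], with $A<W^*$. The journal version [4] uses depression, and the simulations in both papers have $A>W^*$. Our theorems do not cover that regime.

Second, we keep the thresholds fixed and assume a small field. The threshold rule of Ref. [3] multiplies $\theta_i$ by $1-1/\tau_\theta+u_\theta X_i[t]$ at each step. In a stationary state with positive thresholds, the increments of $\log\theta_i$ have mean zero. This fixes the firing rate in terms of $\tau_\theta$ and $u_\theta$ alone. That rate equals the rate $\nu/\tau$ found here only if the parameters satisfy an equation.

Finally, the exponents describe the limit $N\to\infty$ followed by $s\to\infty$. We exclude avalanches that involve a positive fraction of the network, but we do not determine the finite-size cutoff. Leakage, sparse connectivity and an upper limit on the weights remain to be studied.

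## Methods

### A. Conventions and a drift inequality

In Sections A–F we write $\lambda_t=N\phi_t$ and $\Lambda[s,t)=\sum_{s\le r<t}\phi_r$. The number of spikes of neuron $i$ in $[s,t)$ is $n_i[s,t)$. Step $t$ is *resting* if no neuron fired at $t-1$, in which case $\phi_t=h$. The triple $(W[t],X[t-1],\phi_t)$ is a Markov chain.

In Lemmas 1–6 the state at time $0$ is arbitrary. **All estimates, including $o_P$ and $O_P$, are uniform in that state**, and $N$ is large. Constants $c,C>0$ do not depend on $N$. We use Lenglart's inequality in this form: if the conditional variances of a sequence of martingale differences sum to $o_P(1)$, then all the partial sums are uniformly $o_P(1)$.

Fix $0<\delta\le1$ and $v<\infty$. Call step $t$ *damped* if there are $\mathcal F_t$-measurable numbers $0\le\omega_j\le W_j[t]$ with
$$
\langle\omega^2\rangle\le v,\qquad \langle\omega(1-X[t-1])\rangle\ge W^*+\delta .
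$$

**Lemma 1.** *There are constants $B,c,C$, depending on $\delta$ and $v$, with the following property. Let $f_t=\phi_t+(B/N)\mathbf 1\{t\text{ is not resting}\}$. At every damped step, and at every step with $\phi_t=0$,*
$$
f_{t+1}-f_t\le-c\phi_t+Ch+\Delta_{t+1}, \tag{8}
$$
*where $\mathbb E[\Delta_{t+1}\mid\mathcal F_t]=0$ and $\mathbb E[\Delta_{t+1}^2\mid\mathcal F_t]\le C\phi_t/N$.*

*Proof.* If $\phi_t=0$, then $f_{t+1}=h$ and we take $\Delta_{t+1}=0$. At a damped step, let $H'$ be $H_t$ with $\omega$ in place of $W[t]$. Then
$$
f_{t+1}\le f':=h+\frac{H'_+}{N}+\frac BN\mathbf 1\{\text{some neuron fires at }t\}.
$$
Since $pJ-qW^*=1$, the conditional mean of $H'$ is at most $(1-q\delta)\lambda_t$. Its conditional variance is at most $(J^2+v)\lambda_t$, and a spike occurs with probability at most $\lambda_t$. So $\Delta_{t+1}=f'-\mathbb E[f'\mid\mathcal F_t]$ has the required variance.

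If $t$ is resting, then $\phi_t=h$ and $\mathbb E[f'\mid\mathcal F_t]\le(1+J+B)h$, which gives (8). Otherwise
$$
N\big(\mathbb E[f'\mid\mathcal F_t]-f_t\big)\le Nh-q\delta\lambda_t+\sqrt{(J^2+v)\lambda_t}-B(1-\lambda_t/N)^N .
$$
The square root is at most $q\delta\lambda_t/2$ once $\lambda_t$ exceeds a constant. Below that constant, the last term absorbs it if $B$ is large. ∎

### B. A bound on the activity from any state

**Lemma 2.** *There is a constant $C_0$ such that $\mathbb P(\Lambda[0,\tau)>C_0)\to0$. For every fixed $L$ and $b$, both $\mathbb Ee^{b\Lambda[0,L\tau)}$ and $\mathbb Ee^{b\,n_i[0,L\tau)}$ stay bounded as $N\to\infty$.*

*Proof.* Write $X_j[t]=\xi_j[t](1-X_j[t-1])$, where the $\xi_j[t]$ are conditionally independent Bernoulli variables of mean $\phi_t$. Let $m_j[t]=\sum_{0\le r<t}\xi_j[r]$ count the attempts of neuron $j$ to fire. Every failed attempt directly follows a spike, so $n_j[0,t)\ge(m_j[t]-1)/2$. By (2),
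$$
W_j[t]\ge\tfrac14A(1+u)^{n_j[0,t)}\qquad(t\le\tau).
$$
Put $R=4(pJ+1)/q$. We can therefore fix $k$ such that a neuron with $k$ attempts keeps a weight of at least $R$ until time $\tau$.

Let $\sigma$ be the first $t$ with $\Lambda[0,t)\ge\ell$, capped at $\tau$. The processes
$$
2^{-m_j[t]}\Big/\prod_{r<t}(1-\phi_r/2),
$$
stopped at $\sigma$, are uncorrelated martingales of mean $1$, bounded by $e^{\ell+1}$. Their average at time $\sigma$ is at most $2$ with probability $1-o(1)$. If also $\sigma<\tau$, then $\langle2^{-m[\sigma]}\rangle\le2e^{-\ell/2}$. Choose $\ell$ with $2^{k+1}e^{-\ell/2}\le1/4$. On this $\mathcal F_\sigma$-measurable event, at least three quarters of the inhibitory neurons have weight at least $R$ throughout $[\sigma,\tau]$. Call these neurons strong.

Let $\sigma<t<\tau$. If at least $qN/4$ strong neurons fired at $t-1$, then $\phi_t=0$ by (1). Otherwise $t$ is damped, with $\omega=R\mathbf 1_{\rm strong}$, $\delta=1$ and $v=R^2$. Summing (8) gives
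$$
c\,\Lambda[\sigma+1,\tau)\le1+B/N+Ch\tau+\sum_t\Delta_{t+1}.
$$
The left side thus has bounded conditional mean, so the last sum has variance $O(1/N)$. This proves the first claim with $C_0=\ell+2+2/c$.

Let $\epsilon_N\to0$ be the supremum of $\mathbb P(\Lambda[0,\tau)>C_0)$ over initial states. Since $\phi_t\le1$, the strong Markov property gives
$$
\mathbb P\big(\Lambda[0,\tau)>l(C_0+1)\big)\le\epsilon_N^{\,l}\qquad(l=1,2,\dots).
$$
This bounds the exponential moments of $\Lambda[0,\tau)$, and those of $\Lambda[0,L\tau)$ follow by the Markov property. Finally, for $z\ge1$,
$$
z^{n_i[0,t)}e^{-(z-1)\Lambda[0,t)}\quad\text{is a supermartingale.} \tag{9}
$$
Together with the Cauchy–Schwarz inequality, this gives the claim for $n_i$. ∎

### C. The network does not stay supercritical

By (4) we can choose $K=K_N\to\infty$ such that
$$
K/N\to0,\qquad Kh\tau\to\infty,\qquad K\tau/(N\log N)\to\infty .
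$$
Put $D_t=\langle W[t]\wedge K\rangle$. The next lemma uses only this truncated mean. This matters because no higher moment of the weights is under control yet.

**Lemma 3.** *Fix $\delta\in(0,W^*)$. Suppose that $D_0\le W^*-\delta$ and that fewer than $K$ neurons fired at time $-1$. Then, with probability at least $c\min(\lambda_0,1)$, there is an $r\le C\log N$ such that $\lambda_r\ge K$ and none of the steps $1,\dots,r$ is resting.*

*Proof.* If $\lambda_0<1$, then with probability at least $c\lambda_0$ exactly one neuron fires at time $0$ and it is excitatory. In that case $\lambda_1\ge J>1$ and $D_1\le D_0$. So we may assume $1\le\lambda_0<K$.

Put $\epsilon=q\delta/4$, and let $E_t$ be the number of excitatory spikes at step $t$. Call a step with $\lambda_t<K$ *successful* if
$$
(p-\epsilon/J)\lambda_t\le E_t\le2\lambda_t,\qquad \sum_jW_j[t]X_j[t]\le(qW^*-2\epsilon)\lambda_t. \tag{10}
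$$
A successful step contains a spike and gives $\lambda_{t+1}\ge(1+\epsilon)\lambda_t$.

Suppose that steps $0,\dots,t-1$ were successful and that $\lambda_t<K$. Then $\sum_{s<t}\lambda_s\le\lambda_t/\epsilon$. By (2) and (10),
$$
\langle(W[t]-W[0])_+\rangle\le C\lambda_t/N. \tag{11}
$$
Hence $qD_t\le qW^*-3\epsilon$. At most $2K$ excitatory neurons are refractory, so $E_t$ is binomial with mean $(p-o(1))\lambda_t$. By Chebyshev's inequality, the first condition in (10) fails with probability at most $C/\lambda_t$. It also holds with probability at least $c$: for bounded $\lambda_t$, use the event $E_t=\lceil\lambda_t\rceil$.

For the second condition, which is conditionally independent of the first, put
$$
b_t=\langle(W[t]\wedge\lambda_t)^2\rangle/\lambda_t\le D_t\le W^*.
$$
At most $qNb_t/\lambda_t$ neurons have weight above $\lambda_t$. With probability at least $e^{-2b_t}$, none of them fires. The input from the other inhibitory neurons has mean at most $(qW^*-3\epsilon)\lambda_t$ and variance at most $b_t\lambda_t^2$. It exceeds the bound in (10) with probability at most $1-c$ by Markov's inequality, and at most $b_t/\epsilon^2$ by Chebyshev's. The conditional probability $P_t$ of success therefore satisfies
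$$
P_t\ge\max\{c,\,1-C(b_t+1/\lambda_t)\}\ge e^{-C'(b_t+1/\lambda_t)} .
$$

By (11), $b_t\le\langle(W[0]\wedge\lambda_t)^2\rangle/\lambda_t+C\lambda_t/N$. Along a run of successes the $\lambda_t<K$ grow at least geometrically, so
$$
\sum_t\frac{(x\wedge\lambda_t)^2}{\lambda_t}\le C(x\wedge K)\qquad\text{for every }x>0 .
$$
Thus $\sum_t(b_t+1/\lambda_t)$ is bounded by a deterministic constant along every such run.

Stop at the first failure or when $\lambda_t\ge K$, which takes at most $C\log N$ steps. The product of the factors $\mathbf 1\{t\text{ is successful}\}/P_t$ has mean $1$ and is bounded by a constant. So all these steps succeed with probability at least $c$. ∎

**Lemma 4.** *For fixed $L$,*
$$
\min_{\tau/4\le t\le L\tau}D_t\ge W^*-o_P(1),\qquad \max_{\tau/2\le t\le L\tau}\phi_t=o_P(1).
$$
*On the second interval, the fraction of each population that fires in one step is also uniformly $o_P(1)$.*

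*Proof.* Call $t\in[0,L\tau]$ *primed* if $D_t\le W^*-\delta$. By Lemma 2, the expected number of steps in $[0,(L+1)\tau)$ that have $\lambda_t\ge K$, or at least $K$ spikes, is $O(N/K)$.

Apply Lemma 3 at every primed step preceded by fewer than $K$ spikes. A given step with $\lambda\ge K$ is the endpoint for at most $1+C\log N$ starting steps, and for at most one resting starting step. Step $t$ contains a spike with probability at most $\min(\lambda_t,1)$. Therefore
$$
\mathbb E\,\#\{\text{primed steps with a spike}\}\le\frac{CN\log N}{K},\qquad
\mathbb E\,\#\{\text{primed resting steps}\}\le\frac{CN}{K\min(Nh,1)} .
$$
Both bounds are $o(\tau)$. A primed step without a spike is followed by a resting step at which $D$ is no larger. So there are $o_P(\tau)$ primed steps in all. Now $D_{t+1}\ge(1-1/\tau)D_t$. If $D_t\le W^*-2\delta$ for some $t\in[\tau/4,L\tau]$, the preceding $c\tau$ steps are therefore all primed. This proves the first claim.

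Write $\tilde W=W\wedge K$ and $U_t=\langle\tilde W[t]X[t]\rangle/D_t\in[0,1]$. The conditional variance of $U_t$ is at most $\phi_tK/(qNA)$, and these bounds sum to $o_P(1)$. So, uniformly in $t\le L\tau$,
$$
U_t=\phi_t\Big(1-\frac{\langle\tilde W[t]X[t-1]\rangle}{D_t}\Big)+o_P(1).
$$
In the same way, the fraction of each population firing at step $t$ is at most $\phi_t+o_P(1)$.

Since $\tilde W[t]\le(1+u)\tilde W[t-1]$ and $D_{t-1}\le2D_t$, the ratio in the last display is at most $2(1+u)U_{t-1}$. Hence $U_t\ge\phi_t-C\phi_t\phi_{t-1}-o_P(1)$. Insert this and the first claim into (1), and use $pJ-qW^*=1$. We obtain
$$
\phi_{t+1}\le\phi_t(1+C\phi_{t-1})+\zeta\qquad(\tau/4\le t\le L\tau), \tag{12}
$$
with $\zeta=o_P(1)$. We may take $\zeta\ge1/\tau$.

Let $\ell=\Lambda[0,(L+1)\tau)=O_P(1)$. With probability $1-o(1)$, some step in $[\tau/4,\tau/2]$ has $\phi\le\sqrt\zeta$. For $t\ge\tau/2$, let $s\le t$ be the last step with $\phi_s\le\sqrt\zeta$. Then $t-s\le\ell/\sqrt\zeta$, and iterating (12) gives
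$$
\phi_t\le(1+\ell)e^{C\ell}\sqrt\zeta=o_P(1).\qquad∎
$$

### D. The inhibition does not overshoot

For $t\ge\tau$, let $\omega_j[t]$ solve (2) with the actual spikes and with $\omega_j[\tau]=A$. Then $A\le\omega_j[t]\le W_j[t]$. Put $y_t=\langle\omega[t]\rangle$.

**Lemma 5.** *Uniformly for $\tau\le s\le t\le L\tau$, we have $y_t\le W^*+o_P(1)$ and*
$$
\log\frac{y_t}{y_s}=u\Lambda[s,t)-\frac1\tau\sum_{s\le r<t}\Big(1-\frac A{y_r}\Big)+o_P(1). \tag{13}
$$

*Proof.* We have $\omega_j[t]\le A(1+u)^{n_j[0,L\tau)}$, so $\max_t\langle\omega[t]^2\rangle=O_P(1)$ by Lemma 2. By Lemma 4 and Cauchy–Schwarz, both $\langle\omega[t]X[t]\rangle$ and $\langle\omega[t]X[t-1]\rangle$ are uniformly $o_P(1)$. Equation (2) gives
$$
\frac{y_{t+1}}{y_t}=1-\frac1\tau\Big(1-\frac A{y_t}\Big)+uz_t,\qquad z_t=\frac{\langle\omega[t]X[t]\rangle}{y_t}.
$$
The conditional mean of $z_t$ is $\phi_t(1-o_P(1))$, and its conditional variance is at most $\phi_t\langle\omega[t]^2\rangle/(qNA^2)$. Hence $\sum_{s\le r<t}z_r=\Lambda[s,t)+o_P(1)$ uniformly. Since $\max_tz_t=o_P(1)$, taking logarithms proves (13). It also follows that the total variation of $y$ is $O_P(1)$.

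Fix $\delta$ and $v$. Let $\psi$ be a Lipschitz function with values in $[0,1]$, equal to $0$ below $W^*+2\delta$ and to $1$ above $W^*+3\delta$. Consider the event that $\langle\omega[t]^2\rangle\le v$ and $\langle\omega[t]X[t-1]\rangle\le\delta$ for all $t\in[\tau,L\tau]$. On this event, every step with $\psi(y_t)>0$ is damped, with $\omega=\omega[t]$.

Set $\Delta_{t+1}=0$ at the steps where $\omega[t]$ fails the damping conditions. Multiply (8) by $\psi(y_t)$ and sum by parts. On the event above,
$$
c\sum_t\psi(y_t)\phi_t\le CLh\tau+\sum_t\psi(y_t)\Delta_{t+1}+\max_tf_t\,\Big(1+\sum_t|\psi(y_{t+1})-\psi(y_t)|\Big).
$$
The three terms on the right are $o_P(1)$, by (4), Lemma 2 and Lemma 4 respectively. Since $v$ is arbitrary,
$$
\sum_t\phi_t\mathbf 1\{y_t\ge W^*+3\delta\}=o_P(1).
$$
By (13), $\log y$ therefore gains at most $o_P(1)$ over any stretch spent above $W^*+3\delta$. It also gains at most $o_P(1)$ in any single step. As $y_\tau=A<W^*$ and $\delta$ is arbitrary, the upper bound follows. ∎

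### E. Loss of memory of the initial weights

Put $G_j[s,t)=\prod_{s\le r<t}(1-1/\tau+uX_j[r])$. The difference of two solutions of (2) with the same spikes is multiplied by $G_j[s,t)$ between times $s$ and $t$.

**Lemma 6.** *Fix $1<\beta<\alpha$. There are constants $c,C$ such that, for large $N$ and all $t\ge0$,*
$$
\|G_j[0,t)\|_\beta\le Ce^{-ct/\tau},\qquad \|W_j[t]\|_\beta\le C\big(1+e^{-ct/\tau}W_j[0]\big).
$$
*Stationary states exist. In a settled network, $\mathbb EW_j[t]^\beta$ is bounded uniformly in $j$, $t$ and large $N$.*

*Proof.* Lemmas 2 and 5 show that, with probability $1-o(1)$,
$$
\Lambda[0,L\tau)\le\nu L+C_1,\qquad C_1=C_0+1+u^{-1}\log(W^*/A).
$$
The constant $C_1$ does not depend on $L$. Since $\beta<\alpha$, we can choose $z>(1+u)^\beta$ with $\nu(z-1)<\beta$. For large $N$ we have $G_j[0,L\tau)^\beta\le e^{-\beta L}z^{n_j[0,L\tau)}$. Use (9) on the event above, and Lemma 2 with Cauchy–Schwarz on its complement. This gives
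$$
\mathbb E\,G_j[0,L\tau)^\beta\le e^{-\beta L+(z-1)(\nu L+C_1)}+o(1).
$$
Fix $L=L_0$ so large that the right side is below $2^{-\beta}$ for large $N$. This bound holds from every initial state, so it can be iterated over blocks of length $L_0\tau$. Lemma 2 controls the last incomplete block, and the first estimate follows. The second follows by the same iteration from
$$
W_j[t]\le G_j[s,t)W_j[s]+A(1+u)^{n_j[s,t)}.
$$

The chain is Feller and its laws are tight, so it has a stationary law. Under any stationary law, apply the second estimate conditionally on the initial state to bound $\mathbb E(W_j[t]^\beta\wedge M)$. Letting $t\to\infty$ and then $M\to\infty$ gives the uniform bound. For bounded initial weights the bound is immediate. ∎

### F. Proof of Theorem 1

*The mean weight and the rate.* Fix an integer $L'$. Apply Lemmas 4 and 5 with the time origin moved to $-(L'+1)\tau$, so that $\omega$ starts from $A$ at time $-L'\tau$. Then
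$$
W_j[t]-\omega_j[t]=G_j[-L'\tau,t)\,\big(W_j[-L'\tau]-A\big).
$$
Lemmas 2 and 6 and the Markov property give
$$
\mathbb E\max_{0\le t\le L\tau}\big(W_j[t]-\omega_j[t]\big)\le C_Le^{-cL'}. \tag{14}
$$
On $[0,L\tau]$ we also know that
$$
\langle W[t]\rangle\ge D_t\ge W^*-o_P(1),\qquad y_t\le W^*+o_P(1).
$$
Let $N\to\infty$ and then $L'\to\infty$. By (14), both $\langle W[t]\rangle$ and $y_t$ approach $W^*$ uniformly in probability. Equation (13) now gives
$$
\sup_{0\le x\le L}\big|\Lambda[0,x\tau)-\nu x\big|=o_P(1). \tag{15}
$$
A settled network remains settled when time is shifted by $O(\tau)$, so these conclusions also hold on shifted windows.

*Part (b).* The refractory fraction is uniformly $o_P(1)$ by Lemma 4. So the number of spikes divided by $N$ has compensator $\Lambda+o_P(1)$. Its martingale part has variance $O(1/N)$, and the first claim follows from (15).

Take distinct neurons $i_1,\dots,i_k$ and step functions $g_1,\dots,g_k\ge0$ on $[0,L]$. The partial products over $t$ of
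$$
\prod_{l=1}^k\frac{\exp\big(-g_l(t/\tau)X_{i_l}[t]\big)}{1-\phi_t(1-X_{i_l}[t-1])(1-e^{-g_l(t/\tau)})}
$$
form a martingale of mean $1$. Stop it just before $\phi_t$ exceeds $1/2$ or $\Lambda$ exceeds $\nu L+1$. It is then bounded, and the stopping takes effect with probability $o(1)$.

The refractory factor removes at most $(n_{i_l}[0,L\tau)+1)\max_t\phi_t=o_P(1)$ from $\Lambda$. By (15), the product of the denominators therefore converges in probability to
$$
\exp\Big(-\nu\sum_l\int_0^L\big(1-e^{-g_l(x)}\big)\,dx\Big).
$$
The joint Laplace functional of the spike trains converges to the same number. This proves (b).

*Part (a).* Solving (2) gives
$$
\omega_j[0]=A\,G_j[-L'\tau,0)+\frac A\tau\sum_{-L'\tau<s\le0}G_j[s,0).
$$
Apply (b) on $[-L'\tau,0]$. For any two distinct neurons, these variables converge in law to independent copies of
$$
Ae^{-L'}(1+u)^{\Pi(L')}+A\int_0^{L'}e^{-s}(1+u)^{\Pi(s)}\,ds .
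$$
This tends to (5) in $L^1$ as $L'\to\infty$. By (14), any two distinct weights $W_j[0]$ and $W_{j'}[0]$ thus converge to independent variables of law $\pi$. Hence $\pi_0\to\pi$ weakly in probability. The means converge too, so $d(\pi_0,\pi)=o_P(1)$.

The same holds at the points of a fixed grid of mesh $\epsilon\tau$. For $s\le t\le s+\epsilon\tau$ we have $W_j[t]\ge(1-\epsilon)W_j[s]$, and therefore
$$
d(\pi_t,\pi_s)\le\langle W[t]\rangle-\langle W[s]\rangle+2\epsilon\langle W[s]\rangle=2\epsilon W^*+o_P(1)
$$
uniformly. Letting $\epsilon\to0$ proves (a).

*Part (c).* Now $Nh=(N/\tau)\,h\tau\to0$. There are $O_P(N)=o_P(\tau)$ spikes in $[0,(L+1)\tau)$. So all but $o_P(\tau)$ steps are resting, and every avalanche beginning before $L\tau$ lasts $o_P(\tau)$ steps. By the uniform convergence in (b), the largest size is $o_P(N)$.

Consider any sequence of resting states with $d(\pi_t,\pi)\to0$. An avalanche starts with probability $(1+o(1))Nh$. Given that it does, it starts from a single uniformly chosen neuron with probability $1-o(1)$.

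While at most $s$ spikes have occurred, we have $\lambda\le Js+1$. Neurons that have already fired then fire again with probability $O(1/N)$, and the other weights have changed by a factor $1+O(1/\tau)$. By the Poisson limit for independent rare events, the next excitatory count converges to a Poisson variable of mean $p\lambda$. Independently, the weights of the inhibitory neurons that fire converge to a Poisson process of intensity $q\lambda\pi$. The next value of $\lambda$ is $(Nh+H)_+$, a continuous function of these. By induction on the generation, the avalanche converges to (7).

Let $\chi_t$ indicate that an avalanche of size $s$ and duration $r$ starts at step $t$. By the preceding argument and (a),
$$
\sum_{0\le t<L\tau}\mathbb E[\chi_t\mid\mathcal F_t]=LNh\tau\,\big(\mathbb P(S=s,T=r)+o_P(1)\big).
$$
The variables $\chi_t-\mathbb E[\chi_t\mid\mathcal F_t]$ have variance at most $Nh$ and are uncorrelated at lags above $r$. Their sum is thus $O_P(\sqrt{Nh\tau})=o_P(Nh\tau)$. The same argument counts all avalanches, and (c) follows. ∎

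### G. Proof of Theorem 2

#### 1. The tail of the weights

Conditioning on the first point $\xi$ of $\Pi$ in (5) gives
$$
w\overset{d}{=}Q+Mw,\qquad Q=A(1-e^{-\xi}),\qquad M=(1+u)e^{-\xi},
$$
with $w$ independent of $\xi$ on the right.

We use the Kesten–Goldie theorem [20,21] in the following form. Suppose that $M$ and $Q$ are positive and bounded, that $\log M$ is non-arithmetic, and that $\mathbb EM^\alpha=1$. Then $\mathbb P(w>x)\sim Cx^{-\alpha}$ with $C>0$.

Here $\mathbb EM^\alpha=(1+u)^\alpha\nu/(\nu+\alpha)$, which equals $1$ by (6). Moreover $\alpha<2$ exactly when $\nu(2u+u^2)>2$, that is, when $A<A_c$. Equality corresponds to $A=A_c$.

#### 2. Embedding in a Lévy process

Let $\Pi_E$ and $\Pi_I$ be independent Poisson processes of rates $p$ and $q$, and let the $w_l$ be independent with law $\pi$. Define
$$
Z(r)=J\,\Pi_E(r)-\sum_{l\le\Pi_I(r)}w_l-r .
$$
This Lévy process has mean zero, since $pJ-qW^*=1$.

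We may condition on an excitatory first spike, which only changes the tails by the factor $p$. Put $\Sigma_k=\lambda_1+\dots+\lambda_k$, and take generation $k$ to be the jumps of $Z$ in $(\Sigma_{k-1},\Sigma_k]$. This is a discrete form of Lamperti's time change. As long as $\lambda_k>0$, equation (7) becomes
$$
\lambda_{k+1}=\big(J+Z(\Sigma_k)\big)_+ .
$$
The avalanche ends when the path $J+Z$ is nonpositive at one of the *observation times* $\Sigma_k$. These times cannot accumulate, because a generation without jumps ends the avalanche.

Let $\Sigma=\sum_k\lambda_k$ and $T'=\#\{k:\lambda_k>0\}$. Then $T'\le T\le T'+1$ and $S=1+(\Pi_E+\Pi_I)(\Sigma)$. Consequently, for large $s$,
$$
\mathbb P(\Sigma>2s)-e^{-cs}\le\mathbb P(S>s)\le\mathbb P(\Sigma>s/2)+e^{-cs}.
$$
It therefore suffices to study $\Sigma$ and $T'$.

Put $\gamma=\min(\alpha,2)$, and for large $x$ define
$$
F(x)=x^{\alpha-1}\quad(\alpha<2),\qquad F(x)=x/\log x\quad(\alpha=2),\qquad F(x)=x\quad(\alpha>2).
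$$
We use two classical facts. The first is the stable functional limit theorem:
$$
\big(Z(xF(x)\,r)/x\big)_{r\ge0}\ \Rightarrow\ \text{a nondegenerate centred $\gamma$-stable process without positive jumps.} \tag{16}
$$
For $\gamma=2$ the limit is a Brownian motion.

The second concerns the renewal function $\mathcal V$ of the descending ladder heights of $Z$. It is increasing. Since $Z$ oscillates, it is harmonic for $Z$ killed on leaving $(0,\infty)$ [22, Lemma 1]. Upward jumps have size $J$, so optional stopping gives, for $0<x<y$,
$$
\frac{\mathcal V(x)}{\mathcal V(y+J)}\le\mathbb P\big(x+Z\text{ reaches }[y,\infty)\text{ before }(-\infty,0]\big)\le\frac{\mathcal V(x)}{\mathcal V(y)}. \tag{17}
$$
The upper bound is trivial for $x\ge y$.

To estimate $\mathcal V$, let $k_+$ and $k_-$ be the Laplace exponents of the ascending and descending ladder heights. The ascending ones have jumps of size at most $J$, so $k_+$ is entire and $-k_+(-z)\asymp z$ as $z\downarrow0$. The Wiener–Hopf factorization [23, Ch. VI], continued to $z>0$, reads
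$$
-c\,k_+(-z)\,k_-(z)=\log\mathbb Ee^{zZ(1)}=p(e^{Jz}-1-Jz)+q\,\mathbb E(e^{-zw}-1+zw).
$$
By the tail of $w$, the right side is of order $z/F(1/z)$ as $z\downarrow0$. Also $\mathcal V(x)\asymp1/k_-(1/x)$ [23, Prop. III.1]. Hence $\mathcal V\asymp F$.

#### 3. The largest generation

Let $\lambda^*=\sup_k\lambda_k$. We claim that
$$
\mathbb P(\lambda^*\ge y)\le C/F(y). \tag{18}
$$
This does not follow directly from (17), because the path can cross zero and recover between two observations.

Divide the avalanche into rounds. A round starts at an observation time, at a level $x>0$. It ends at the first observation at or after the path's next visit to $(-\infty,0]$. Let $m$ be the maximum of the path in this round before that visit. Let $x'\ge0$ be the positive part of the level at the end of the round.

The delay $r$ from the visit to the observation is known at the time of the visit, and $r\le m$. By the strong Markov property, $x'\le Z'(r)_+$ for an independent copy $Z'$ of $Z$. We need two bounds on $Z$:

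- $c_0:=\inf_r\mathbb P(Z(r)\le0)>0$. For large $r$ this follows from (16). For bounded $r$, use the event that there is no jump.
- $\mathbb EZ(r)_+\le C(1+r)^b$ for some $b<1$. This holds because $Z$ is centred and has a finite moment of order greater than $1$.

Put $\kappa=\gamma-1\in(0,1]$ and choose $\kappa'\in(b\kappa,\kappa)$. By (17), $\mathbb P(m\ge y)\le C(1+x)^\kappa y^{-\kappa'}$ for $y\ge1$. Jensen's inequality then gives
$$
\mathbb E(x')^\kappa\le C\,\mathbb E(1+m)^{b\kappa}\le C(1+x)^{b\kappa^2/\kappa'},
$$
and the last exponent is smaller than $\kappa$. Moreover $\mathbb P(x'>0)\le1-c_0$. For $B$ large, the function $g(x)=(B+x^\kappa)\mathbf 1\{x>0\}$ therefore satisfies
$$
\mathbb Eg(x')\le(1-c_0/2)\,g(x).
$$
The starting levels $x_i$ of the rounds thus have $\sum_i\mathbb Eg(x_i)<\infty$. In particular there are finitely many rounds, and the avalanche is almost surely finite. Since $\mathcal V\le Cg$ on $(0,\infty)$, summing the upper bound in (17) over the rounds proves (18).

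#### 4. Upper bounds

Let $T_y$ be the number of generations with $y\le\lambda_k<2y$, and put $r_y=yF(y)$. By (16), there are constants $c,C$ such that, for all large $y$, with probability at least $c$,
$$
Z\le Cy\ \text{ on }[0,2r_y]\qquad\text{and}\qquad Z\le-2y\ \text{ on }[r_y,2r_y].
$$
Start from any level in $[y,2y)$. On this event the observations are at most $(C+2)y<r_y$ apart, so the avalanche ends by time $2r_y$. It then has at most $2F(y)$ generations in $[y,2y)$.

Apply the Markov property after every $\lfloor2F(y)\rfloor+1$ visits to $[y,2y)$. Given $T_y>0$, the ratio $T_y/F(y)$ has an exponential tail, uniformly in large $y$. With (18), this gives
$$
\mathbb ET_y\le C,\qquad \mathbb ET_y^2\le CF(y).
$$
A generation below a fixed level $y_0$ is empty with probability at least $e^{-y_0}$. The number of such generations therefore has finite moments.

Sum over dyadic $y\le x$, using Minkowski's inequality for the second moment. We obtain
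$$
\mathbb E[\Sigma;\lambda^*<x]\le Cx,\qquad \mathbb E[T'^2;\lambda^*<x]\le CF(x). \tag{19}
$$
Markov's inequality and (18) now yield
$$
\mathbb P\big(\Sigma>xF(x)\big)\le\frac C{F(x)},\qquad \mathbb P\big(T'>F(x)\big)\le\frac C{F(x)}. \tag{20}
$$

#### 5. Lower bounds and the size–duration relation

By (17), the path $J+Z$ reaches $[2x,2x+J]$ before $(-\infty,0]$ with probability at least $c/F(x)$. Fix a small $\epsilon>0$. By (16), it then stays within distance $x$ of that position for a time $\epsilon xF(x)$, with probability at least $1/2$. The avalanche is alive throughout, and its observations are at most $4x$ apart. Hence
$$
\mathbb P\big(\Sigma\ge\epsilon xF(x),\ T'\ge\epsilon F(x)/4\big)\ge c/F(x).
$$
Together with (20), this proves both tail estimates, on substituting $s=xF(x)$ and $t=F(x)$.

Finally, let $\alpha\ne2$ and $t=F(x)=x^{\gamma-1}$, so that $xF(x)=t^a$. The tail estimates give
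$$
\mathbb P(\Sigma>Rt^a\mid T'>t)\le CR^{-1/a}.
$$
For the opposite direction, fix $\eta>0$ and split according to whether $\lambda^*<\eta x$. Use (19) in the first case. In the second, use (18) and the Markov property at the first generation with $\lambda_k\ge\eta x$. For large $t$ this gives
$$
\mathbb P(\Sigma<\epsilon t^a\mid T'>t)\le C\eta^{\gamma-1}+C\eta^{1-\gamma}\,\mathbb P\Big(\inf_{r\le\epsilon t^a}Z(r)\le-\eta x\Big).
$$
By (16), the right side vanishes when we let $t\to\infty$, then $\epsilon\to0$, and then $\eta\to0$. So $\log(\Sigma/t^a)$ is conditionally tight. The same holds for $S$ and $T$, because $|T-T'|\le1$ and the Poisson errors relating $S$ to $\Sigma$ are exponentially small in $t^a$. ∎
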